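\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tor}{\mathbb T}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title[Optimal mean-field training rates with density-dependent noise]
{The Speed Limit of Annealing:\\ Optimal Mean-Field Training Rates\\ with Density-Dependent Noise}
\author{Claude}
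\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how fast noisy gradient descent can minimize a smooth convex functional of a probability law, such as the risk of a wide two-layer network. For annealed mean-field Langevin dynamics the general guarantee at time $t$ is $O(\log\log t/\log t)$, and faster cooling can destroy convergence. We determine the best worst-case rate when the noise may depend on the density of the particles. On a compact parameter manifold of dimension $d\ge5$ it is $t^{-2/d}$, up to constant factors. For well-specified least squares it is $t^{-4/(d+2)}$. Both rates are attained from every smooth positive initial density by annealing one fixed regularizer, a sum of two power entropies. The matching lower bounds hold for every diffusion in divergence form, even one chosen with knowledge of the objective. The exponents are also optimal for $d=4$, while for $d\le3$ our upper and lower bounds are polynomial but differ. On the torus we obtain the same upper rate for general objectives with a constant step size and polynomially many particles.
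\end{abstract}
\maketitle

\section{Introduction}

Many learning problems are convex in a probability law over parameters. The risk of a two-layer network is convex in the law of its units, and a player's worst-case loss in a game is convex in the mixed strategy. In practice the law is represented by particles that follow the gradient of the objective \cite{mei,chizatbach}. Convexity in the law does not prevent the particles from settling in a poor basin. Noise is therefore added and gradually reduced, a procedure called \emph{annealing}. We ask how quickly annealing can reach the minimum of the original objective.

The usual noise is Brownian, with one temperature for all particles. With many particles this gives the mean-field Langevin dynamics, which minimizes the objective plus a multiple of the entropy \cite{hu,nitanda,chizat}. Chizat \cite[Theorem~4.1]{chizat} proved that a temperature of order $1/\log t$ gives an error $O(\log\log t/\log t)$. The resulting time bound is exponential in the inverse accuracy. As he points out, faster cooling can already fail for linear objectives \cite{hks}.

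One can instead change the noise. Bolte, Miclo and Villeneuve \cite{bmv} replace the entropy by another convex integral of the density, so that a particle receives more noise where it has few neighbors. They prove global convergence for linear objectives on the circle. To our knowledge, the best rate that such a change can achieve has remained open, even for linear objectives. We determine it up to constants for smooth convex functionals in every dimension $d\ge5$.

\subsection{The problem}

Let $M$ be a compact parameter manifold of dimension $d$. Let $F$ be a convex functional on the probability laws on $M$, with infimum $F^*$ and first variation $V[\mu]$. A particle at $x$ has the drift $-\nabla V[\mu](x)$. We keep this drift, which fixes the unit of time, and allow any diffusion of the form
\begin{equation}\label{eq:general}
 \partial_t\rho_t=\dv\bigl(\rho_t\nabla V[\rho_t]\bigr)+\dv\bigl(A_t\nabla\rho_t\bigr),
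 \qquad A_t(x)\succeq0 .
\end{equation}
The field $A$ is measurable and bounded on bounded time intervals. A solution is a $C^1$ function of $(t,x)$ whose time slices are probability densities and which satisfies Eq.~\eqref{eq:general} weakly in $x$. A \emph{noise rule} assigns to each objective a field $A$ and a solution started from the uniform law. For a class $\Fc$ of objectives, the problem is to determine
\begin{equation}\label{eq:minimax}
 R(\Fc,T)=\inf_{\text{noise rules}}\ \sup_{F\in\Fc}\ \bigl[F(\rho_T)-F^*\bigr].
\end{equation}

\subsection{Types of dynamics in related formulations}\label{sec:types}

Noiseless training is the case $A_t=0$, and annealed Langevin dynamics is the case $A_t=\tau_tI$. The Wasserstein gradient flow of $F+\int\varphi_t(\rho)$, for a smooth convex integrand $\varphi_t$ that may change with time, has $A_t=\rho_t\varphi_t''(\rho_t)I$. Equation~\eqref{eq:general} also covers anisotropic diffusion, reheating and schedules that react to the progress of training.

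Other methods use resources outside this model. Multiplicative reweighting moves mass without transporting it and attains the rate $\log n/n$ in $n$ steps \cite{chizatrates}. For homogeneous networks on an unbounded parameter space, growth of the weights has a similar effect \cite{wei}. A noise level that depends on the value of the objective \cite{engquist} adds a drift when it is written in divergence form. Controlled annealing adds a velocity field that follows the curve of equilibria \cite{aubert}. Our lower bound does not apply to these methods.

\subsection{Contributions}

Our main result is the pair of matching rates in contribution~(2).

(1)~We introduce a regularizer made of two power entropies and prove a dissipation inequality for it (Theorem~\ref{thm:dissipation}). For $d\ge5$ and temperature $\tau$, every density is either $O(\tau)$-optimal or dissipates energy at a rate of at least $c\,\tau^{1+d/2}$. The inequality needs only a bound on the Hessian of the first variation. It makes no assumption on the number or the shape of the basins.

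(2)~We deduce the rate $t^{-2/d}$ for smooth convex objectives and the rate $t^{-4/(d+2)}$ for well-specified least squares (Theorem~\ref{thm:upper}). The constants do not depend on the initial density. No noise rule improves either rate by more than a constant factor (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).

(3)~We give a finite-particle algorithm on the torus that alternates gradient steps with random jumps. For $d\ge5$ it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-d/2})$ steps from any initial configuration. The number of particles is polynomial in $1/\varepsilon$ for fixed $d$ (Theorem~\ref{thm:particles}).

\subsection{Relation to existing work}

At a fixed temperature, mean-field Langevin dynamics converges exponentially under a uniform logarithmic Sobolev inequality \cite{nitanda,chizat}. We borrow from these works the use of convexity to compare the objective with its linearization at the current law. The logarithmic Sobolev constant is in general exponentially small in $1/\tau$. Wang, Mousavi-Hosseini and Chizat \cite{wang} work on compact manifolds, as we do, and improve the annealing schedule for a bilevel objective. Their time bound is still exponential in the inverse relative accuracy.

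The closest work is that of Bolte, Miclo and Villeneuve \cite{bmv}, continued on finite sets in \cite{miclole}. The idea of annealing a nonlinear diffusion whose integrand behaves differently at small and large densities is theirs. Their integrand is quadratic at large densities, and they conjecture that its entropy inequality extends beyond dimension one. We do not address that conjecture. Our regularizer is bounded, and our inequality compares a density with the unregularized minimum. These two features let us obtain the optimal rate without logarithmic factors.

The proofs adapt classical tools, namely De Giorgi's iteration over level sets \cite{degiorgi}, Kruzhkov's estimate for the mass above a level \cite{kruzhkov}, and the narrow wells of lower bounds in global optimization \cite{ny}. The particle algorithm is a sampled version of the Wasserstein proximal gradient method \cite{jko,wibisono,salim}. Its proximal step has the semi-discrete form used in \cite{leclerc}.

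Section~\ref{sec:model} defines the objectives and the regularizer, Sect.~\ref{sec:rates} gives the rates, and Sect.~\ref{sec:particles} treats finitely many particles. Section~\ref{sec:scope} describes the limits of the results. The proofs are in Appendices A--C.

\section{Objectives and the two-power regularizer}\label{sec:model}

We first specify the two classes of objectives and then define the dynamics that attains the optimal rates.

\subsection{Model and objective classes}

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Its volume measure $\ell$ is normalized to mass one. Densities, and integrals without a stated measure, are taken with respect to $\ell$. We write $\Pc(M)$ for the probability laws on $M$ and $\|\nabla^2V\|$ for the supremum of the operator norm of the Hessian.

\begin{assumption}[The class $\Fc_\gamma$]\label{ass:F}
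Let $\gamma\in\{0,1/2\}$ and $F:\Pc(M)\to\R$.
\begin{enumerate}
\item[(a)] There is a map $\mu\mapsto V[\mu]$, Lipschitz from total variation to $C^3(M)$, such that
\begin{equation}\label{eq:convex}
 F(\mu')\ge F(\mu)+\int V[\mu]\,d(\mu'-\mu)\qquad\text{for all }\mu,\mu'\in\Pc(M).
\end{equation}
\item[(b)] For every $\mu$, $F(\mu)-F^*\le1$ and $\|\nabla^2V[\mu]\|\le(F(\mu)-F^*)^\gamma$, where $0^0=1$.
\end{enumerate}
\end{assumption}

The Lipschitz constant in (a) does not enter our rates. The constants in (b) are a normalization, since dividing $F$ by a constant only rescales time. Taking the infimum over $\mu'$ in Eq.~\eqref{eq:convex} gives
\begin{equation}\label{eq:gap}
 F(\mu)-F^*\le\int V[\mu]\,d\mu-\min_MV[\mu].
\end{equation}

\begin{example}[Two-layer networks]\label{ex:network}
Let a unit with parameter $x$ compute $\psi(z,x)$ on the input $z$, with $\psi(z,\cdot)$ bounded in $C^3(M)$ uniformly in $z$. Put $f_\mu(z)=\int\psi(z,x)\,\mu(dx)$ and $F(\mu)=\E\,l(f_\mu(Z),Y)$. Suppose that the loss $l$ is convex in the prediction, with a derivative $l'$ that is uniformly bounded and Lipschitz on the range of predictions. Then $V[\mu](x)=\E[l'(f_\mu(Z),Y)\psi(Z,x)]$, and a positive multiple of $F$ lies in $\Fc_0$.

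For the square loss, call the model \emph{well specified} if $\E[Y\mid Z]=f_{\mu^*}(Z)$ for some law $\mu^*$. In that case $F(\mu)-F^*=\frac12\E(f_\mu-f_{\mu^*})^2$ and $V[\mu](x)=\E[(f_\mu-f_{\mu^*})(Z)\psi(Z,x)]$. By Cauchy--Schwarz, a positive multiple of $F$ lies in $\Fc_{1/2}$.
\end{example}

\subsection{The regularizer and its gradient flow}

Fix
\begin{equation}\label{eq:exponents}
 a=\frac1{2\max\{d,3\}},\qquad b\in[3/4,1),\qquad
 \theta=\max\Bigl\{\frac d2,\,1+\frac1b\Bigr\}.
\end{equation}
For $d\ge5$ we have $\theta=d/2$ for every such $b$. For $d\le4$, $\theta$ decreases to $2$ as $b$ increases to one. Unless stated otherwise, constants depend only on $M$ and $b$. For a probability density $\rho$ and $z>0$, define
\[
 \Hc(\rho)=\frac{1-\int\rho^{1-a}}{1-a}+\frac{1-\int\rho^{1-b}}{1-b},
 \qquad \sigma(z)=z^{-a}+z^{-b}.
\]
The functional $\Hc$ is strictly convex, with first variation $-\sigma(\rho)$. Jensen's inequality gives
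\[
 0\le\Hc(\rho)\le\bar H:=\frac1{1-a}+\frac1{1-b}.
\]
For a smooth, positive, nonincreasing temperature $\tau_t$, the \emph{annealed flow} is
\begin{equation}\label{eq:flow}
 \partial_t\rho_t=\dv\Bigl(\rho_t\nabla\bigl(V[\rho_t]-\tau_t\sigma(\rho_t)\bigr)\Bigr).
\end{equation}
This is Eq.~\eqref{eq:general} with $A_t=\tau_t(a\rho_t^{-a}+b\rho_t^{-b})I$. Formally, it describes particles with the drift $-\nabla V[\rho_t]$ and the noise variance $2\tau_t(\frac a{1-a}\rho_t^{-a}+\frac b{1-b}\rho_t^{-b})$ per unit time. Isolated particles receive much noise, but the population average of the variance is at most $2\bar H\tau_t$.

The \emph{dissipation} of a positive Lipschitz density $\rho$ in a potential $V$ is
\[
 \Dc_\tau(V,\rho)=\int\rho\,\bigl|\nabla\bigl(V-\tau\sigma(\rho)\bigr)\bigr|^2 .
\]

\begin{proposition}[Existence and energy decrease]\label{prop:existence}
Under Assumption~\ref{ass:F}, Eq.~\eqref{eq:flow} has a positive classical solution on $[0,\infty)$ for every positive initial density in $C^3(M)$. Along every positive classical solution, $e(t)=F(\rho_t)-F^*+\tau_t\Hc(\rho_t)$ is continuously differentiable and
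\begin{equation}\label{eq:energy}
 e'(t)\le-\Dc_{\tau_t}(V[\rho_t],\rho_t).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:rates}.

\section{Optimal rates for the annealed flow}\label{sec:rates}

By Eq.~\eqref{eq:energy}, training can stall only where the dissipation is small. We show that every such density is nearly optimal, derive the rates from this fact, and prove that no other diffusion is faster.

\subsection{Dissipation away from the minimum}

\begin{theorem}[Dissipation inequality]\label{thm:dissipation}
There are constants $K\ge1$ and $c_0\in(0,1]$ with the following property. Let $0<\tau\le L$, let $V\in C^2(M)$ satisfy $\|\nabla^2V\|\le L$, and let $\rho$ be a positive Lipschitz probability density. Then
\[
 \int V\rho-\min_MV>K\tau
 \qquad\Longrightarrow\qquad
 \Dc_\tau(V,\rho)>c_0L^{1-\theta}\tau^{1+\theta}.
\]
\end{theorem}

We prove the theorem in Appendix~\ref{app:dissipation}. It concerns one density and one potential, so it can be applied at each instant while $V[\rho_t]$ changes.

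A scaling argument, which is not part of the proof, explains the two exponents. Take $L=1$. At distance $s\ge\sqrt\tau$ from the bottom of a well, the equilibrium density is at least of order $(\tau/s^2)^{1/b}$. The resistance to a radial flow is $\int s^{1-d}\rho^{-1}ds$. If $1+1/b<d/2$, this integral is dominated by $s\approx\sqrt\tau$, and high barriers farther away cost only a constant factor.

The exponent $a$ acts on dense clusters. A cluster of unit mass and radius $s$ feels an outward force of order $\tau s^{ad-1}$. This force diverges as the cluster shrinks if $a<1/d$, so a collapsed cluster cannot have small dissipation. No single exponent meets both requirements.

\subsection{Convergence under polynomial cooling}

\begin{theorem}[Rate of the annealed flow]\label{thm:upper}
Let $F\in\Fc_\gamma$ and put
\[
 \nu=\gamma+(1-\gamma)\theta,\qquad K_1=K+\bar H+1,\qquad
 \tau_t=\bigl(1+c_0K_1^{-\theta}t\bigr)^{-1/\nu}.
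\]
Every positive classical solution of Eq.~\eqref{eq:flow} satisfies
\[
 F(\rho_t)-F^*\le K_1\tau_t\qquad\text{for all }t\ge0 .
\]
For $d\ge5$, the exponent $1/\nu$ equals $2/d$ if $\gamma=0$ and $4/(d+2)$ if $\gamma=1/2$.
\end{theorem}

The schedule depends on the class but not on the objective within it, the initial density or a horizon. The initial density may be concentrated arbitrarily tightly in a poor basin. In the proof (Appendix~\ref{app:rates}) we show that the energy can never reach the curve $K_1\tau_t$, because on that curve it would be falling faster than the curve itself.

\subsection{A lower bound for every diffusion}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in\{0,1/2\}$ and $\Lambda\ge1$. There is $c>0$, depending only on $M$ and $\Lambda$, such that for every $T\ge1$ some $F\in\Fc_\gamma$ has the following property. For every field $A$, every solution of Eq.~\eqref{eq:general} with $\rho_0\le\Lambda$ and every $t\le T$,
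\[
 F(\rho_t)-F^*\ge
 \begin{cases}c\,T^{-2/d},&\gamma=0,\\ c\,T^{-4/(d+2)},&\gamma=1/2.\end{cases}
\]
The objective is a least-squares risk as in Example~\ref{ex:network}, and it is well specified if $\gamma=1/2$.
\end{theorem}

The objective is chosen before the diffusion, so knowing it does not help. It has one narrow well. Diffusion cannot increase the mass above the level $\Lambda$, and the drift increases it at a rate proportional to the volume of the well (Appendix~\ref{app:rates}). Proposition~\ref{prop:existence} and the two theorems give the following answer to problem~\eqref{eq:minimax}.

\begin{corollary}[Minimax rates]\label{cor:minimax}
For $d\ge5$ and $T\ge1$, up to factors that depend only on $M$,
\[
 R(\Fc_0,T)\asymp T^{-2/d},\qquad R(\Fc_{1/2},T)\asymp T^{-4/(d+2)} .
\]
For $d=4$, letting $b$ approach one gives $R(\Fc_0,T)=T^{-1/2+o(1)}$ and $R(\Fc_{1/2},T)=T^{-2/3+o(1)}$.
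\end{corollary}

\section{Finite-particle training in discrete time}\label{sec:particles}

An empirical law has no density, so the noise in Eq.~\eqref{eq:flow} cannot be evaluated at it. We replace the noise by a jump drawn from a proximal step for $\Hc$. In this section $M=\Tor^d=\R^d/\mathbb Z^d$, and $W_2$ is the Wasserstein distance.

\subsection{From particles to a jump distribution}

Let $\lambda=\sum_jm_j\delta_{y_j}$ be a probability law with finitely many distinct atoms of positive mass, and let $\tau>0$. For positive weights $w=(w_j)$, put
\[
 s_w(x)=\min_j\Bigl[w_j+\frac2\tau\dist(x,y_j)^2\Bigr],\qquad
 \rho_w=\sigma^{-1}(s_w),
\]
where $\sigma^{-1}$ is the inverse function. The \emph{cell} $Q_j$ is the set on which the index $j$ attains the minimum. The function $\rho_w$ is positive and Lipschitz.

\begin{proposition}[The jump distribution]\label{prop:jump}
There is a unique $w$ with $\int_{Q_j}\rho_w=m_j$ for every $j$. Write $\rho=\rho_w$. Let $Y\sim\lambda$, draw $Z$ from $\rho$ conditioned on the cell of $Y$, and let $\xi\in\R^d$ be the shortest displacement from $Y$ to $Z$. Then $Z\sim\rho$,
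\begin{equation}\label{eq:jump-gradient}
 \tau\nabla[\sigma(\rho)](Z)=4\xi\qquad\text{almost surely},
\end{equation}
and for every probability density $\rho'$,
\begin{equation}\label{eq:jump-prox}
 \tau\Hc(\rho)+2\E|\xi|^2\le\tau\Hc(\rho')+2W_2^2(\lambda,\rho').
\end{equation}
\end{proposition}

The weights minimize a finite-dimensional convex function that does not involve the objective (Appendix~\ref{app:particles}).

\subsection{The algorithm and its guarantee}

Start from any $N$ points, and let $\mu_n$ be the empirical law after $n$ steps. Step $n+1$ has three parts.
\begin{enumerate}
\item[(i)] Move each particle from $x$ to $x-\frac14\nabla V[\mu_n](x)$.
\item[(ii)] Apply Proposition~\ref{prop:jump} to the resulting empirical law at the temperature $\tau_{n+1}$, and call the density $\rho_{n+1}$.
\item[(iii)] Redraw each particle independently from $\rho_{n+1}$ conditioned on its cell. Particles at the same point share a cell.
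\end{enumerate}

\begin{theorem}[Finite-particle rate]\label{thm:particles}
There is a constant $C$ such that the following holds. Let $F\in\Fc_0$ also satisfy
\begin{equation}\label{eq:w2lip}
 |\nabla V[\mu](x)-\nabla V[\mu'](x)|\le W_2(\mu,\mu')\qquad\text{for all }\mu,\mu',x .
\end{equation}
Put $\kappa=c_0/(576K_1)$ and $\tau_n=(1+\kappa(n-1))^{-1/\theta}$. For an integer $T\ge1$ and $\zeta\in(0,1)$, let $N\ge CT^{d+3}\log(2/\zeta)$. With probability at least $1-\zeta$,
\[
 F(\mu_n)-F^*\le Cn^{-1/\theta}\qquad\text{for all }1\le n\le T .
\]
For $d\ge5$ the right side is $Cn^{-2/d}$.
\end{theorem}

The networks of Example~\ref{ex:network} satisfy Eq.~\eqref{eq:w2lip} after rescaling. In the proof (Appendix~\ref{app:particles}) we apply Theorem~\ref{thm:dissipation} directly to the densities $\rho_n$. We never compare the particles with a trajectory of the continuous flow, so sampling errors are not amplified over time.

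\section{Scope and conclusion}\label{sec:scope}

\subsection{Scope of the guarantees}

The rates concern a fixed compact manifold, and we do not track how the constants depend on its dimension. The lower bound is a worst case over features with bounded second derivatives, and its objective depends on the horizon. A particular activation function may allow faster training. Theorem~\ref{thm:lower} concerns continuous flows and is not a lower bound for all particle algorithms.

The particle count in Theorem~\ref{thm:particles} is large, and computing the weights requires integration over the cells. The theorem shows that the rate survives discretization, and we make no claim of practical efficiency. For $d\le3$ the problem remains open. Our bounds place the optimal exponent for $\Fc_0$ between $1/2$ and $2/d$.

\subsection{Conclusion}

Changing the regularizer turns the logarithmic rate of annealed mean-field training into a polynomial one. For $d\ge5$, a sum of two power entropies reaches accuracy $\varepsilon$ in time $O(\varepsilon^{-d/2})$ on every smooth convex objective. Up to a constant, this is the time that gradient drift needs to fill a single well of depth $\varepsilon$ and radius $\sqrt\varepsilon$, whatever the diffusion.

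\appendix
\numberwithin{equation}{section}

\section{Proof of the dissipation inequality}\label{app:dissipation}

We first show that, on a small ball where the potential is high, the density exceeds one only on a small fraction of the volume. We then show that such a set carries little mass.

\subsection{Reductions and geometric facts}

It suffices to treat $d\ge3$. For $d\le2$ we apply the result on $M\times\Tor^{3-d}$ to functions that do not depend on the added coordinates. The exponents in Eq.~\eqref{eq:exponents} are unchanged.

We use three standard facts about compact manifolds (see \cite{saloff}). For every geodesic ball $B$ of radius $s\le\max\{1,2\diam M\}$ and every Lipschitz function $g$, with mean $g_B$ on $B$,
\begin{gather}
 C^{-1}s^d\le\ell(B)\le Cs^d,\qquad
 \int_B|g-g_B|^2\le Cs^2\int_B|\nabla g|^2,\label{eq:poincare}\\
 \Bigl(\int_M|g|^{2d/(d-2)}\Bigr)^{1-2/d}\le C\int_M\bigl(|\nabla g|^2+g^2\bigr).\label{eq:sobolev}
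\end{gather}
In the setting of Theorem~\ref{thm:dissipation}, put
\[
 r=\sqrt{\tau/L}\le1,\qquad U=\frac{V-\min V}{\tau},\qquad S=1+U,\qquad
 u=U-\sigma(\rho),\qquad J(B)=\int_B\rho|\nabla u|^2 .
\]
Then $\|\nabla^2U\|\le r^{-2}$ and $\Dc_\tau(V,\rho)=\tau^2J(M)$. The theorem is equivalent to the implication
\begin{equation}\label{eq:goal}
 J(M)\le c_0r^{2\theta-2}\qquad\Longrightarrow\qquad\int U\rho\le K .
\end{equation}
Follow the geodesic from $x$ in the direction $-\nabla U(x)$ for the length $r^2|\nabla U(x)|$. Since $U\ge0$, Taylor's formula gives $|\nabla U(x)|^2\le2U(x)/r^2$. Hence
\begin{equation}\label{eq:sqrt}
 \bigl|\sqrt{S(x)}-\sqrt{S(y)}\bigr|\le\frac{\dist(x,y)}r,\qquad \max_MS\le Cr^{-2}.
\end{equation}

\subsection{Local averages}

Put $f=(u-1)_+$ and $q=1/b\in(1,4/3]$.

\begin{proposition}\label{prop:averages}
If $J(M)\le r^{2\theta-2}$, then $\int_Mf\le C$ and $f_{B(y,r)}\le CS(y)^{2/3}$ for every $y\in M$.
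\end{proposition}

\begin{proof}
On $\{u>1\}$ we have $\rho^{-b}<\sigma(\rho)=U-u<S$, so $\rho S^q>1$. Elsewhere $\nabla f=0$ almost everywhere. Thus $|\nabla f|^2\le S^q\rho|\nabla u|^2$ almost everywhere.

Let $B_j=B(y,2^jr)$, and let $n\ge0$ be the first index with $2^nr>\diam M$. Then $B_n=M$ and $2^n\le C/r$. By Eq.~\eqref{eq:sqrt}, $S\le4^{j+1}S(y)$ on $B_j$. For $1\le j\le n$, Eq.~\eqref{eq:poincare} gives
\[
 |f_{B_{j-1}}-f_{B_j}|
 \le C(2^jr)^{1-d/2}\Bigl(\int_{B_j}|\nabla f|^2\Bigr)^{1/2}
 \le Cr^{1-d/2}\,2^{j(1+q-d/2)}S(y)^{q/2}J(M)^{1/2}.
\]
For $d\ge5$ the exponent $1+q-d/2$ is negative, and $\sum_j2^{j(1+q-d/2)}\le C$. For $d\le4$ it is positive, and the sum is at most $Cr^{d/2-1-q}$. In both cases, summing over $j$ yields
\[
 |f_{B(y,r)}-f_M|\le Cr^{1-\theta}S(y)^{q/2}J(M)^{1/2}\le CS(y)^{2/3}.
\]
Let $x^*$ minimize $U$. On $B(x^*,r)$ we have $u<U\le1/2$, so $f$ vanishes there. The last display at $y=x^*$ gives $f_M\le C$. At a general $y$ it then gives the second claim.
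\end{proof}

\subsection{From small volume to small mass}

\begin{proposition}\label{prop:mass}
There is a constant $\delta\in(0,1]$ with the following property. Let $B=B(y,r)$. If $\ell(B\cap\{\rho>1\})\le\delta r^d$ and $J(B)\le\delta r^{d-2}$, then
\[
 \int_{B(y,r/2)\cap\{\rho>1\}}\rho\le C\Bigl[\ell(B\cap\{\rho>1\})+J(B)^{d/(d-2)}\Bigr].
\]
\end{proposition}

\begin{proof}
For $j\ge0$ put
\[
 k_j=2^j,\qquad r_j=\frac r2\Bigl(1+\frac1{j+1}\Bigr),\qquad
 E_j=B(y,r_j)\cap\{\rho>k_j\},\qquad v_j=\ell(E_j).
\]
Fix $j$. Let $\eta:M\to[0,1]$ be a Lipschitz function of the distance to $y$ that equals one on $B(y,r_{j+1})$, vanishes outside $B(y,r_j)$ and satisfies $|\nabla\eta|\le4(j+1)^2/r$. Let $g=(\sigma(k_j)-\sigma(\rho))_+$. Then $\eta g$ vanishes outside $E_j$, and
\begin{equation}\label{eq:g}
 0\le g\le2k_j^{-a},\qquad \eta g\ge(1-2^{-a})k_j^{-a}\quad\text{on }E_{j+1}.
\end{equation}
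On $\{g>0\}$ we have $\nabla g=\nabla u-\nabla U$. We pair this identity with $\nabla(\eta^2g)$ and integrate the term with $U$ by parts, which gives
\[
 \int|\nabla(\eta g)|^2-\int g^2|\nabla\eta|^2
 =\int\langle\nabla(\eta^2g),\nabla g\rangle
 =\int_{E_j}\langle\nabla(\eta^2g),\nabla u\rangle+\int\eta^2g\,\Delta U .
\]
Since $|\nabla(\eta^2g)|\le|\nabla(\eta g)|+g|\nabla\eta|$ and $\Delta U\le d\,r^{-2}$, Young's inequality gives
\[
 \int|\nabla(\eta g)|^2\le3\int g^2|\nabla\eta|^2+2\int_{E_j}|\nabla u|^2+\frac{2d}{r^2}\int\eta^2g .
\]
The middle integral is at most $J(B)/k_j$. Using Eq.~\eqref{eq:g}, $(j+1)^4k_j^{-a}\le C$ and $r\le1$, we obtain
\[
 \int\bigl(|\nabla(\eta g)|^2+(\eta g)^2\bigr)\le C\bigl[k_j^{-1}J(B)+r^{-2}k_j^{-a}v_j\bigr].
\]
By Eq.~\eqref{eq:sobolev} and the lower bound in Eq.~\eqref{eq:g}, there is a constant $C_1$ with
\begin{equation}\label{eq:recursion}
 v_{j+1}^{1-2/d}\le C_1\bigl[k_j^{2a-1}J(B)+r^{-2}k_j^{a}v_j\bigr].
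\end{equation}

Put $\omega=(d-1)/(d-2)>1$ and $\bar v=v_0+(4C_1J(B))^{d/(d-2)}$. We choose $\delta$ so small that the hypotheses imply $C_1r^{-2}\bar v^{2/d}\le1/4$. We claim that $v_j\le\bar vk_j^{-\omega}$ for all $j$. This holds for $j=0$. Since $a=1/(2d)$,
\[
 1-2a=\omega(1-2/d)=1-1/d,\qquad \omega-a\ge1-1/d .
\]
If the claim holds for $j$, Eq.~\eqref{eq:recursion} therefore gives
\[
 v_{j+1}^{1-2/d}\le k_j^{-(1-1/d)}\bigl[C_1J(B)+C_1r^{-2}\bar v\bigr]
 \le\tfrac12k_j^{-(1-1/d)}\bar v^{1-2/d}
 \le\bigl(\bar vk_{j+1}^{-\omega}\bigr)^{1-2/d},
\]
which is the claim for $j+1$. The mass in the statement is at most $\sum_jk_{j+1}v_j\le2\bar v\sum_j2^{-j(\omega-1)}\le C\bar v$.
\end{proof}

\subsection{The mean of the potential}

\begin{proof}[Proof of Theorem~\ref{thm:dissipation}]
We prove Eq.~\eqref{eq:goal} with $c_0=\delta$. Since $\theta\ge d/2$, its hypothesis implies $J(M)\le\delta r^{d-2}$. On $\{\rho\le1\}$ we have $U\rho=u\rho+\rho\sigma(\rho)\le f+3$. By Proposition~\ref{prop:averages}, this set contributes at most $C$ to $\int U\rho$.

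For the set $\{\rho>1\}$, take a maximal family of points $y_i$ at mutual distances at least $r/2$. The balls $B(y_i,r/2)$ cover $M$. By the volume bounds in Eq.~\eqref{eq:poincare}, each point lies in at most $C$ of the balls $B^i=B(y_i,r)$. By Eq.~\eqref{eq:sqrt}, $S\le4S(y_i)$ on $B^i$.

Suppose that $S(y_i)\ge32$. Then $S\ge S(y_i)/4$ on $B^i$. Where $\rho>1$ we have $\sigma(\rho)<2$, and hence $f\ge S-4\ge S(y_i)/8$ on $B^i\cap\{\rho>1\}$. Proposition~\ref{prop:averages} gives
\begin{equation}\label{eq:markov}
 S(y_i)\,\ell(B^i\cap\{\rho>1\})\le8\int_{B^i}f\le Cr^dS(y_i)^{2/3}.
\end{equation}
There is thus a constant $K_0\ge32$ such that Proposition~\ref{prop:mass} applies to $B^i$ whenever $S(y_i)\ge K_0$. On the union of the other balls $U\le4K_0$, so this union contributes at most $4K_0$. We conclude that
\begin{align*}
 \int_{\{\rho>1\}}U\rho
 &\le4K_0+C\sum_{i:\,S(y_i)\ge K_0}S(y_i)\Bigl[\ell(B^i\cap\{\rho>1\})+J(B^i)^{d/(d-2)}\Bigr]\\
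 &\le4K_0+C\int_Mf+Cr^{-2}J(M)^{d/(d-2)} .
\end{align*}
The second line uses the first inequality of Eq.~\eqref{eq:markov}, the bound on $\max S$ and the bounded overlap. Its last term is at most $Cr^{d-2}\le C$, and $\int_Mf\le C$. This proves Eq.~\eqref{eq:goal}.
\end{proof}

\section{Proofs of the convergence rates}\label{app:rates}

\subsection{Existence and energy decrease}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
Let $\mathcal K$ be the closed convex set of continuous functions on $[0,1]\times M$ whose time slices are probability densities with values in $[e^{-d}\min\rho_0,\,e^d\max\rho_0]$. For $\bar\rho\in\mathcal K$, consider the linear equation
\[
 \partial_t\rho=\dv\bigl(\tau_t(a\bar\rho^{-a}+b\bar\rho^{-b})\nabla\rho+\rho\nabla V[\bar\rho_t]\bigr)
\]
with initial value $\rho_0$. It is uniformly parabolic with bounded coefficients, uniformly over $\mathcal K$, and we apply the linear theory of \cite[Chapters~III and~IV]{lsu}. There is a unique weak solution, and it conserves mass. Since $|\Delta V[\bar\rho_t]|\le d$, the functions $e^{-dt}\min\rho_0$ and $e^{dt}\max\rho_0$ are a subsolution and a supersolution. The De Giorgi--Nash estimate bounds a H\"older norm of $\rho$ independently of $\bar\rho$.

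The map $\bar\rho\mapsto\rho$ thus sends $\mathcal K$ into a compact subset of itself. It is continuous, by the energy estimate for the difference of two solutions. Schauder's fixed-point theorem gives a fixed point, whose equation has H\"older coefficients. The Schauder estimates, first in divergence form and then in nondivergence form, show that it is classical. We repeat the construction on successive unit intervals.

For any positive classical solution, Eq.~\eqref{eq:convex} gives
\[
 \int V[\rho_s](\rho_t-\rho_s)\le F(\rho_t)-F(\rho_s)\le\int V[\rho_t](\rho_t-\rho_s).
\]
By continuity of $V$, $\frac d{dt}F(\rho_t)=\int V[\rho_t]\partial_t\rho_t$. Integration by parts gives $e'(t)=-\Dc_{\tau_t}(V[\rho_t],\rho_t)+\tau_t'\Hc(\rho_t)$, and the last term is nonpositive.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Initially $e(0)\le1+\bar H<K_1\tau_0$. Suppose that there is a first time $t$ with $e(t)=K_1\tau_t$. At that time $e'(t)\ge K_1\tau_t'$, and $0\le\Hc\le\bar H$ gives
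\[
 K\tau_t<F(\rho_t)-F^*\le K_1\tau_t .
\]
By Assumption~\ref{ass:F}(b), $\|\nabla^2V[\rho_t]\|\le L:=K_1\tau_t^\gamma$, and $L\ge\tau_t$. By Eq.~\eqref{eq:gap}, the hypothesis of Theorem~\ref{thm:dissipation} holds. Together with Eq.~\eqref{eq:energy}, that theorem gives
\[
 e'(t)<-c_0K_1^{1-\theta}\tau_t^{1+\theta+\gamma(1-\theta)}
 =-c_0K_1^{1-\theta}\tau_t^{1+\nu}=\nu K_1\tau_t'\le K_1\tau_t',
\]
since $\nu\ge1$ and $\tau_t'<0$. This is a contradiction. Hence $F(\rho_t)-F^*\le e(t)<K_1\tau_t$ for all $t$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first bound the mass above the level $\Lambda$. For $\epsilon>0$, let $\Phi$ be a smooth convex function that vanishes on $[0,\Lambda]$ and has derivative one on $[\Lambda+\epsilon,\infty)$. The function $\Gamma(z)=\int_0^zs\Phi''(s)\,ds$ takes values in $[0,\Lambda+\epsilon]$. Testing Eq.~\eqref{eq:general} with $\Phi'(\rho_t)$ gives
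\[
 \frac d{dt}\int\Phi(\rho_t)
 =-\int\Phi''(\rho_t)\langle\nabla\rho_t,A_t\nabla\rho_t\rangle+\int\Gamma(\rho_t)\Delta V[\rho_t]
 \le(\Lambda+\epsilon)\int|\Delta V[\rho_t]| .
\]
We integrate in time and let $\epsilon\downarrow0$ to obtain
\begin{equation}\label{eq:excess}
 \int(\rho_t-\Lambda)_+\le\Lambda\int_0^t\!\int|\Delta V[\rho_s]|\,d\ell\,ds .
\end{equation}

Fix a point $x_0$. For small $r$, a rescaled bump in normal coordinates gives a smooth function $\psi$, supported in $B=B(x_0,r)$, with
\[
 0\le\psi\le\psi(x_0)=h:=c_1r^2\le1,\qquad\|\nabla^2\psi\|\le\tfrac12,
\]
where $c_1>0$ depends only on $M$. Let $Y=1$ if $\gamma=0$ and $Y=h$ if $\gamma=1/2$, and define
\[
 F(\mu)=\frac12\Bigl(Y-\int\psi\,d\mu\Bigr)^2,\qquad
 V[\mu]=-\Bigl(Y-\int\psi\,d\mu\Bigr)\psi .
\]
The minimum $F^*=(Y-h)^2/2$ is attained at $\delta_{x_0}$. We have $\|\nabla^2V[\mu]\|\le\frac12\sqrt{2F(\mu)}\le Y/2$, and $F^*=0$ if $\gamma=1/2$. Thus $F\in\Fc_\gamma$ in both cases. By Eq.~\eqref{eq:excess}, for $t\le T$,
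\[
 \int_B\rho_t\le\Lambda\ell(B)(1+dYT)\le C\Lambda r^d(1+YT).
\]
Take $r=c_2T^{-1/d}$ if $\gamma=0$ and $r=c_2T^{-1/(d+2)}$ if $\gamma=1/2$. For a small $c_2$ that depends on $M$ and $\Lambda$, the right side is at most $1/2$. Then $\int\psi\rho_t\le h/2$, and since $Y\ge h$,
\[
 F(\rho_t)-F^*\ge\tfrac12\bigl[(Y-h/2)^2-(Y-h)^2\bigr]\ge\frac{hY}8 .
\]
This is $c_1r^2/8$ if $\gamma=0$ and $c_1^2r^4/8$ if $\gamma=1/2$, as claimed.
\end{proof}

\section{Proofs of the finite-particle results}\label{app:particles}

\subsection{The jump distribution}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
For any $w$, two cells overlap only within a countable union of hyperplanes, because the atoms have distinct lifts to $\R^d$. Put $\Psi(s)=\int_s^\infty\sigma^{-1}(z)\,dz$. It is finite for $s>0$, since $\sigma^{-1}(z)\le(z/2)^{-1/b}$ for $z\ge2$. The function
\[
 \Theta(w)=\int\Psi(s_w)+\sum_jm_jw_j
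\]
is convex on the positive orthant. By dominated convergence it is differentiable, with $\partial_j\Theta=m_j-\int_{Q_j}\rho_w$.

Since $\Psi\ge0$, $\Theta$ tends to infinity when some $w_j$ does. Since $\sigma^{-1}(z)\ge z^{-1/a}$, we also have
\[
 \Theta(w)\ge c\int\bigl[w_j+2\dist(x,y_j)^2/\tau\bigr]^{1-1/a}\,\ell(dx).
\]
The right side tends to infinity as $w_j\downarrow0$, because $2(1/a-1)\ge d$. Hence $\Theta$ has an interior minimizer, and its cells have the required masses. It follows that $\rho$ is a probability density and $Z\sim\rho$. On $Q_j$ we have $\sigma(\rho)=w_j+2\dist(\cdot,y_j)^2/\tau$, which gives Eq.~\eqref{eq:jump-gradient}.

By the definition of $s_w$, using an optimal coupling of $\lambda$ and $\rho'$ for the inequality,
\[
 \tau\int s_w\rho=\tau\sum_jm_jw_j+2\E|\xi|^2,\qquad
 \tau\int s_w\rho'\le\tau\sum_jm_jw_j+2W_2^2(\lambda,\rho').
\]
Convexity gives $\Hc(\rho')-\Hc(\rho)\ge\int s_w(\rho-\rho')$, strictly unless $\rho'=\rho$. This proves Eq.~\eqref{eq:jump-prox} and shows that $\rho$ is the unique density minimizing $\tau\Hc+2W_2^2(\lambda,\cdot)$. It determines the cells up to null sets through Eq.~\eqref{eq:jump-gradient}, and therefore also the weights.
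\end{proof}

\subsection{The finite-particle rate}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
For $n\ge1$ put $e_n=F(\rho_n)-F^*+\tau_n\Hc(\rho_n)$ and $\delta_n=W_2(\mu_n,\rho_n)$. We establish a descent inequality, bound the sampling errors $\delta_n$ and conclude by induction.

Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Suppose that $X\sim\mu$, $X+D\sim\mu'$ and $G=\nabla V[\mu](X)$. Then
\begin{equation}\label{eq:taylor}
 -\tfrac12\|D\|_2^2\le F(\mu')-F(\mu)-\E\langle G,D\rangle\le\tfrac32\|D\|_2^2 .
\end{equation}
The lower bound follows from Eq.~\eqref{eq:convex} and Taylor's formula for $V[\mu]$. For the upper bound, the same argument with $V[\mu']$ gives $F(\mu')-F(\mu)\le\E\langle\nabla V[\mu'](X),D\rangle+\frac12\|D\|_2^2$. We then apply Eq.~\eqref{eq:w2lip} and $W_2(\mu,\mu')\le\|D\|_2$.

Fix the history through step $n\ge1$ and write $\tau=\tau_{n+1}$. Let $X\sim\mu_n$, $G=\nabla V[\mu_n](X)$ and $Y=X-G/4$, and let $Z$ and $\xi$ be as in Proposition~\ref{prop:jump}. With $D=\xi-G/4$ we have $Z=X+D\sim\rho_{n+1}$. Choose $D'$ with $X+D'\sim\rho_n$ and $\|D'\|_2=\delta_n$. The distance from the law of $Y$ to $\rho_n$ is at most $\|D'+G/4\|_2$. We apply Eq.~\eqref{eq:jump-prox} with $\rho'=\rho_n$ and expand the squares to obtain
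\[
 \tau\Hc(\rho_{n+1})+2\|D\|_2^2+\E\langle G,D\rangle
 \le\tau\Hc(\rho_n)+2\delta_n^2+\E\langle G,D'\rangle .
\]
Two applications of Eq.~\eqref{eq:taylor} give
\[
 F(\rho_{n+1})-F(\rho_n)\le\E\langle G,D-D'\rangle+\tfrac32\|D\|_2^2+\tfrac12\delta_n^2 .
\]
Adding these inequalities and using $\tau\le\tau_n$ yields $e_{n+1}\le e_n-\frac12\|D\|_2^2+\frac52\delta_n^2$. By Eq.~\eqref{eq:jump-gradient},
\[
 \nabla\bigl(V[\rho_{n+1}]-\tau\sigma(\rho_{n+1})\bigr)(Z)=\nabla V[\rho_{n+1}](Z)-G-4D .
\]
The right side has $L^2$ norm at most $6\|D\|_2$, by Eq.~\eqref{eq:w2lip} and the Hessian bound. Therefore
\begin{equation}\label{eq:descent}
 e_{n+1}\le e_n-\tfrac1{72}\Dc_{\tau_{n+1}}(V[\rho_{n+1}],\rho_{n+1})+\tfrac52\delta_n^2 .
\end{equation}

Next put $\epsilon=c_0\tau_T^{1+\theta}/360$. Since $\theta>2$ and $\kappa\le1$, we have $\epsilon\ge cT^{-3/2}$. Divide the torus into $p^d$ equal cubes, with $p=\lceil\sqrt{2d/\epsilon}\,\rceil$. Matching as much mass as possible within each cube gives
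\[
 \delta_n^2\le\frac d{p^2}+d\max_E\Bigl[\mu_n(E)-\int_E\rho_n\Bigr],
\]
where $E$ ranges over the unions of cubes. Given the history before the draws of step $n$, the particles are independent and the average of their laws is $\rho_n$. Hoeffding's inequality and a union bound show that $\delta_n^2\le\epsilon$ for all $n\le T$, except with probability at most
\[
 T\,2^{p^d}\exp\bigl(-N\epsilon^2/(2d^2)\bigr).
\]
This is at most $\zeta$ once $N\ge C\epsilon^{-2}(\epsilon^{-d/2}+\log(T/\zeta))$, which follows from the assumed bound on $N$.

On this event we show that $e_n\le K_1\tau_n$ for $n\le T$. We have $e_1\le1+\bar H\le K_1\tau_1$. Suppose that the claim holds for some $n<T$ and fails for $n+1$. Then $F(\rho_{n+1})-F^*>K\tau_{n+1}$. By Eq.~\eqref{eq:gap}, Theorem~\ref{thm:dissipation} with $L=1$ and Eq.~\eqref{eq:descent},
\[
 e_{n+1}\le K_1\tau_n-\frac{c_0}{72}\tau_{n+1}^{1+\theta}+\frac52\epsilon
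 \le K_1\tau_n-\frac{c_0}{144}\tau_{n+1}^{1+\theta}.
\]
The schedule satisfies $\tau_n^\theta\le2\tau_{n+1}^\theta$, so $\tau_n-\tau_{n+1}\le\kappa\tau_n^{1+\theta}\le4\kappa\tau_{n+1}^{1+\theta}$. Since $4\kappa K_1=c_0/144$, we obtain $e_{n+1}\le K_1\tau_{n+1}$, a contradiction.

Finally, $\nabla V[\mu_n]$ vanishes somewhere and is $1$-Lipschitz, so $|\nabla V[\mu_n]|\le\sqrt d$. By Eq.~\eqref{eq:convex} and $\delta_n\le\sqrt\epsilon\le\tau_n$,
\[
 F(\mu_n)-F^*\le e_n+\sqrt d\,\delta_n\le(K_1+\sqrt d)\tau_n\le Cn^{-1/\theta}.\qedhere
\]
\end{proof}

\end{document}
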